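\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dtil}{\widetilde{\delta}}
\newcommand{\Ytil}{\widetilde{Y}}
\newcommand{\convp}{\xrightarrow{p}}

\begin{document}
\title{Synthetic GMM without Assumed Balance:\\ Exponentially Small Bias and Its Exact Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Synthetic GMM reweights the moment conditions of $M_C$ control markets, some with invalid instruments, using $T_0$ pre-merger prices. Its bias is known to be $O_p(T_0^{-1/2})$ if the weights are assumed to balance the factor loadings and invalidity is linear in those loadings. We derive balance from primitives, allow arbitrary bounded invalidity away from the $M_T$ treated markets, and let each market have its own unknown noise distribution. First, we construct nonnegative weights with bias $O_p((M_TT_0)^{-1/2}+(M_CT_0)^{-1/2}+e^{-cT_0})$. Each term is unavoidable, up to the constant $c$. Second, we determine the best asymptotic bias that price-based weights can attain as the number of markets grows. It is $\exp\{-T_0(\cV+o(1))\}$, where $\cV$ is a value of the Siciak extremal function of the set of unrestricted loadings. Attaining it can require negative weights.
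\end{abstract}

\section{Introduction}

Structural merger retrospectives take most of their observations from markets that the merger did not touch. The instruments, however, are usually defended only for the few markets that it did. A researcher therefore needs to know how much of the resulting contamination can be removed by a careful choice of comparison markets.

Aryal, Chattopadhyaya and Ciliberto (2025), henceforth ACC, address this problem with \emph{Synthetic GMM}. They weight each control market's supply moments by the synthetic difference-in-differences (SDiD) weights of Arkhangelsky et al.\ (2021). Their main result, Theorem 5.2, bounds the bias by $O_p(T_0^{-1/2})$ when cost shocks follow a factor model and the instruments are valid in treated markets.

That result leaves three questions open. First, the rate comes from their Assumption 3, which postulates that the weights balance the factor loadings at rate $T_0^{-1/2}$. Second, the proof takes the covariance between instruments and factors outside the sum over markets, so invalidity must be the same linear function of the loadings in every market. Third, the bound is too large to show that controls are useful. With independent sampling, the treated markets alone give an error of order $(M_TT_0)^{-1/2}$.

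We answer these questions in a model with no balance assumption. The linear structure of ACC may fail arbitrarily on a set $\cE$ of loadings that excludes a neighborhood of the treated average. Their case is $\cE=\emptyset$. Price noise is a martingale difference whose distribution is unknown and may vary with the market's loading and with its invalidity.

Our first result, Theorem \ref{thm:long}, constructs bounded nonnegative weights with bias
\[
O_p\Bigl(\gamma\bigl\{(M_TT_0)^{-1/2}+(M_CT_0)^{-1/2}\bigr\}+e^{-cT_0}\Bigr),
\]
where $\gamma$ bounds the slope of invalidity outside $\cE$. Under the asymptotics of ACC, in which $M_T$, $M_C$ and $T_0$ are proportional, this is $O_p(T_0^{-1})$. If controls that resemble the treated markets are valid, then $\gamma=0$ and the bias is exponentially small, even with one treated market.

Our second result identifies the optimal exponent. Theorem \ref{thm:short} constructs polynomial weights for a fixed window. Theorem \ref{thm:lower} exhibits a model in which \emph{every} price-based weighting has the same expected bias. The two bounds have the same exponent for any compact $\cE$ when the factors are in general position. For example, if $\cE$ contains the loadings at distance between $r$ and $R$ from the treated average, the minimax asymptotic bias is
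\[
\Bigl(\frac{R-r}{R+r}\Bigr)^{T_0/2}
\]
up to a power of $T_0$. Nonnegative weights, including the SDiD weights, cannot in general reach this rate.

Our paper relates to work on synthetic controls in factor models (Abadie, Diamond and Hainmueller 2010; Ferman and Pinto 2021; Ferman 2021; Hirshberg 2021). The closest analysis from primitives is Arkhangelsky and Hirshberg (2023), whose bias is governed by an approximation error of order $1/T_0$ under strong factors. Gulek and Vives-i-Bastida (2024) combine synthetic controls with instruments. When confounding is linear in the loadings everywhere, one block of periods can instrument for another and remove the bias even in short panels (Holtz-Eakin, Newey and Rosen 1988; Ahn, Lee and Schmidt 2013; Imbens, Kallus and Mao 2021). We borrow that device, and we do not claim it as new for $\cE=\emptyset$. It does not by itself remove the unrestricted invalidity on $\cE$. Eckles et al.\ (2020) balance arbitrary functions of a latent variable, but they need a known noise distribution.

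Our other tools also have precedents. We use exponential tilting (Hainmueller 2012), bounded influence functions (Catoni 2012), and local linear fitting with unbiased scores (Delaigle, Fan and Carroll 2009). Unbiased estimation of polynomials, paired with a dual moment-matching bound, is a standard route to minimax results (Tian, Kong and Valiant 2017; Wu and Yang 2019; Polyanskiy and Wu 2021). Davezies, D'Haultf{\oe}uille and Laage (2021) use Chebyshev approximation in short logit panels. To our knowledge, the exponential bias bound for reweighted moments under unknown heterogeneous noise, its exact exponent, and the gap between signed and nonnegative weights are new.

\section{Model\label{sec:model}}

\paragraph{Moments.} Let $\cT$ and $\cC$ be the treated and control markets, with sizes $M_T$ and $M_C$. As in ACC, the demand block is estimated separately and is unaffected by the weights, so $\kappa$ denotes the supply parameters. With instruments $A_{mt}$, regressors $x_{mt}$ and fixed time weights $w_t$, market $m$ contributes
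\[
g_m(\kappa)=\sum_t w_tA_{mt}(P_{mt}-x_{mt}^\top\kappa)=g_m(\kappa^0)-B_m(\kappa-\kappa^0).
\]
The \emph{type} of a market consists of its loading $\varpi_m\in\R^K$ and all its other fixed features, including the distribution of its shocks. Its \emph{invalidity} is $\delta_m:=\E[g_m(\kappa^0)\mid\text{type}]$. We treat the pre-merger factors and the treated types as fixed, and we center the loadings at the treated average:
\[
v_m:=\varpi_m-M_T^{-1}\sum_{i\in\cT}\varpi_i .
\]

Given control weights $\omega_m$ that sum to one and a positive definite matrix $W$, the Synthetic GMM estimator $\hat\kappa$ minimizes $\tilde g(\kappa)^\top W\tilde g(\kappa)$, where
\[
\tilde g(\kappa)=\frac{a}{M_T}\sum_{m\in\cT}g_m(\kappa)+\sum_{m\in\cC}\omega_mg_m(\kappa).
\]
ACC set $a=1$. We also allow $a=0$, for parameters that untreated markets identify on their own.

The pseudo-true value $\kappa^{**}$ is obtained by holding the realized weights fixed and replacing each $g_m$ by its mean given the type. Let $G$ be the corresponding weighted sum of the matrices $\E[B_m\mid\text{type}]$. When the treated instruments are valid,
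\begin{equation}
\kappa^{**}-\kappa^0=(G^\top WG)^{-1}G^\top W\dtil,\qquad \dtil:=\sum_{m\in\cC}\omega_m\delta_m.\label{eq:bias}
\end{equation}
This is the bias formula of ACC. Because we evaluate it at the realized weights, our bounds include the error from estimating them.

\paragraph{Assumptions.} Following ACC, we take residualized pre-merger prices $Y_{mt}$, $t=1,\dots,T_0$, as given. We write $|\cdot|$ for the Euclidean norm and $F$ for the $T_0\times K$ matrix with rows $F_t^\top$.

\begin{assumption}[Factor Model]\label{ass:factor}
$Y_{mt}=\lambda_t+F_t^\top\varpi_m+\eta_{mt}$, where $K$ is fixed and known, $F^\top F=T_0I_K$, and $|F_t|\le\bar F$. Types and noise paths are independent across markets and identically distributed across controls. Given the type and the market's past noise, $\eta_{mt}$ has mean zero and variance at most $\bar\sigma^2$. Also $\E\eta_{mt}^4\le\bar\sigma^4$.
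\end{assumption}

\begin{assumption}[IV Validity]\label{ass:valid}
$\delta_m=0$ for $m\in\cT$, and $|\delta_m|\le\bar\delta$ for $m\in\cC$. There are a compact set $\cE\subset\{|v|\le R\}$ and an unknown matrix $\Gamma$ with $\|\Gamma\|\le\gamma\le1$ such that $\delta_m=\Gamma v_m$ for every control with $v_m\notin\cE$.
\end{assumption}

In ACC, $\delta_m=\sum_tw_t\Gamma_{mt}\varpi_m$, where $\Gamma_{mt}$ is the covariance between instruments and factors. If $\Gamma_{mt}$ does not depend on $m$, validity in the treated markets gives $\delta_m=\Gamma v_m$, so Assumption \ref{ass:valid} holds with $\cE=\emptyset$. On $\cE$ we allow market-specific covariances, and also violations unrelated to the factors.

The case $\Gamma=0$ says that controls resembling the treated markets are valid. It holds, for instance, if treatment is selected on the loadings and the treated loadings cover the region outside $\cE$. The simulations of ACC are built on a similar idea: their invalid controls are those farthest from the treated markets in one loading.

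\begin{assumption}[Overlap]\label{ass:overlap}
For controls, $|v_m|\le R$. The ball $\cB=\{|v|\le r_0\}$ is disjoint from $\cE$, and on $\cB$ the law of $v_m$ dominates $q_0>0$ times Lebesgue measure.
\end{assumption}

\begin{assumption}[Rank]\label{ass:rank}
With probability approaching one, the smallest singular value of $G$ exceeds a positive constant.
\end{assumption}

Assumption \ref{ass:overlap} concerns the population of markets. It takes the place of ACC's assumptions that the weights balance, converge and stay bounded. Assumption \ref{ass:rank} is their condition on the weighted Jacobian. Together with \eqref{eq:bias}, it gives $|\kappa^{**}-\kappa^0|\le C|\dtil|$ with probability approaching one. Throughout, $c$ and $C$ are positive constants that do not depend on $M_T$, $M_C$ or $T_0$, and
\[
\Ytil_{mt}:=Y_{mt}-M_T^{-1}\sum_{i\in\cT}Y_{it}=F_t^\top v_m+\eta_{mt}-\bar\eta_t,
\]
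where $\bar\eta_t$ is the average treated noise.

\section{Long Windows: Screening and Balancing\label{sec:long}}

\subsection{Weights}

We use the first half of the window to discard dissimilar markets and to tilt the rest. We use the second half to check balance. The noise in the second half is unpredictable from the first, so the check is not distorted by the selection. Let $\TT_1=\{1,\dots,\lfloor T_0/2\rfloor\}$, and let $\TT_2$ contain the remaining periods. Write $[x]_\tau$ for the projection of $x\in\R^K$ on the ball of radius $\tau$.

\begin{enumerate}[label=\arabic*:]
\item Split the controls into $\cC_0$ and $\cC_1$, with $N:=|\cC_1|=\lceil M_C/2\rceil$. Let $\hat F/\sqrt{T_0}$ contain the $K$ leading eigenvectors of the sample covariance matrix of the price paths in $\cC_0$. These markets receive weight zero.
\item For $t\in\TT_h$, set $H_t=(T_0^{-1}\sum_{s\in\TT_h}\hat F_s\hat F_s^\top)^{-1}\hat F_t$. For $m\in\cC_1$, compute
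\[
X_m=\frac1{T_0}\sum_{t\in\TT_1}[H_t\Ytil_{mt}]_\tau,\qquad U_m=\frac1{T_0}\sum_{t\in\TT_2}H_t\Ytil_{mt},\qquad \chi_m=\mathbf 1\{|X_m|\le r_0/2\}.
\]
\item Let $\hat b\in\R^K$ be a solution of smallest norm to $\sum_{m\in\cC_1}\chi_me^{b^\top X_m}U_m=0$, and set
\begin{equation}
\hat\omega_m=\frac{\chi_me^{\hat b^\top X_m}}{\sum_{i\in\cC_1}\chi_ie^{\hat b^\top X_i}}.\label{eq:wlong}
\end{equation}
\end{enumerate}
The procedure uses $r_0$ but no other information about $\cE$.

\subsection{Bias Analysis}

\begin{theorem}[Bias of Synthetic GMM]\label{thm:long}
Suppose Assumptions \ref{ass:factor}--\ref{ass:overlap} hold, $T_0^{-1}\sum_{t\in\TT_h}F_tF_t^\top\succeq c_FI_K$ for $h=1,2$ and some $c_F>0$, and $\tau$ is a sufficiently large constant. Let $M_C,T_0\to\infty$ at any relative rate, with any $M_T\ge1$. Put $\Delta=(M_TT_0)^{-1/2}+(M_CT_0)^{-1/2}$.
\begin{enumerate}[label=(\roman*)]
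\item With probability approaching one, the weights \eqref{eq:wlong} exist and $0\le\hat\omega_m\le C/M_C$.
\item They balance the loadings: $|\sum_m\hat\omega_mv_m|=O_p(\Delta)$.
\item $|\dtil|=O_p(\gamma\Delta+e^{-cT_0})$, and the exponential term is absent if $\cE=\emptyset$. Under Assumption \ref{ass:rank}, the same bound holds for $|\kappa^{**}-\kappa^0|$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:long} contains the proof. Parts (i) and (ii) establish for these weights the boundedness and loading balance that ACC assume, and the balance rate is faster by a factor of order $\min(M_T,M_C)^{1/2}$. Part (iii) adds protection against unrestricted invalidity on $\cE$ at an exponentially small cost.

A small bias is of interest only if the weights remain spread out, which part (i) guarantees. To state the implication, we use moments computed from other periods, such as a post-merger window of length proportional to $T_0$.

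\begin{assumption}[Sampling]\label{ass:sampling}
Given all types and all prices used to form the weights, the vectors $g_m(\kappa^0)-\delta_m$ are independent across markets, have mean zero, and have second moment at most $\bar C/T_0$, where $\bar C\ge1$.
\end{assumption}

\begin{corollary}[Estimation Error]\label{cor:error}
Under the conditions of Theorem \ref{thm:long} and Assumption \ref{ass:sampling}, suppose the sample Jacobian of $\tilde g$ satisfies Assumption \ref{ass:rank}. Then
\[
|\hat\kappa-\kappa^0|=O_p\bigl((a+\gamma)(M_TT_0)^{-1/2}+(M_CT_0)^{-1/2}+e^{-cT_0}\bigr).
\]
\end{corollary}

Suppose $a=\gamma=0$ and $T_0\ge C\log M_C$. The estimator then converges at the rate $(M_CT_0)^{-1/2}$ that would be available if every control were known to be valid. This is true even with a single treated market.

\section{Short Windows: Polynomial Weights\label{sec:short}}

We now hold $T_0$ fixed, let the number of markets grow, and ask how small the limiting bias can be. Screening classifies each market separately, and its errors do not cancel. A better approach is to choose weights whose \emph{expectation} given the loading is nearly zero on $\cE$.

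\subsection{Weights}

Define
\[
d:=\min_{e\neq0}\#\{t:F_t^\top e\ne0\}.
\]
We say that $F$ is in \emph{general position} if any $K$ of its rows are linearly independent. In that case $d=T_0-K+1$. The next lemma shows that every polynomial of degree at most $d$ in the loading has an unbiased estimator, whatever the noise distribution. Its algebraic part is familiar from zonotopal algebra (Holtz and Ron 2011).

\begin{lemma}\label{lem:span}
Every polynomial $q$ on $\R^K$ of degree at most $d$ can be written as $q(v)=\sum_{|S|\le d}\alpha_S\prod_{t\in S}F_t^\top v$, where $S$ ranges over subsets of $\{1,\dots,T_0\}$. Choose the coefficients of least Euclidean norm and put $(\mathcal L_Fq)(y)=\sum_S\alpha_S\prod_{t\in S}y_t$. These coefficients are linear in $q$ and continuous in the factor matrix near $F$. Under Assumption \ref{ass:factor},
\[
\E[(\mathcal L_Fq)(Fv_m+\eta_m)\mid\text{type}]=q(v_m).
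\]
\end{lemma}

Suppose $d\ge2$. Write $\|\cdot\|_\cB$ and $\|\cdot\|_\cE$ for supremum norms, with $\|\cdot\|_\emptyset=0$. Fix a real polynomial $p$ of degree at most $\lfloor d/2\rfloor-1$ with $\|p\|_\cB=1$. Let $x(v)=(1,v^\top)^\top$ and $e_1=(1,0,\dots,0)^\top$. Given an estimate $\hat F$, apply $\mathcal L_{\hat F}$ entry by entry to define
\begin{equation}
z_m=\mathcal L_{\hat F}(p^2x)(\Ytil_m),\qquad S_m=\mathcal L_{\hat F}(p^2xx^\top)(\Ytil_m),\qquad \hat\omega_m=e_1^\top\Bigl(\sum_{i\in\cC}S_i\Bigr)^{-1}z_m.\label{eq:wshort}
\end{equation}
The first column of $S_m$ is $z_m$, so the weights sum to one. They imitate a local linear regression on the unobserved loadings with kernel $p^2$. Some of them may be negative.

\subsection{Bias Analysis}

\begin{theorem}[Asymptotic Bias]\label{thm:short}
Suppose Assumptions \ref{ass:factor}--\ref{ass:overlap} hold. Fix $T_0$, $F$ with $d\ge2$, and the joint law of $(v_m,\delta_m,\eta_m)$ among controls. Let $M_T,M_C\to\infty$ and $\hat F\convp F$. Then the weights \eqref{eq:wshort} satisfy $\sum_m\hat\omega_m^2\convp0$ and $\dtil\convp\delta^\infty$, where
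\[
|\delta^\infty|\le C\,d^{\,2K+4}\,\|p\|_\cE^2 .
\]
The constant depends only on $K,r_0,q_0,R$ and $\bar\delta$. Under Assumption \ref{ass:rank}, $|\kappa^{**}-\kappa^0|\le C'|\delta^\infty|+o_p(1)$.
\end{theorem}

Appendix \ref{app:short} contains the proofs for this section. The bound does not depend on the noise variance, which affects only how many markets are needed to approach the limit. The best choice of $p$ is described by
\begin{equation}
\varepsilon_j:=\min\{\|p\|_\cE:\deg p\le j,\ \|p\|_\cB=1\},\qquad \cV:=\sup_{j\ge1}\frac1j\log\frac1{\varepsilon_j}.\label{eq:eps}
\end{equation}
In the language of pluripotential theory, $\cV$ is the supremum over $\cB$ of the Siciak extremal function of $\cE$ (Klimek 1991, Chapter 5). We use only the definition \eqref{eq:eps}.

\begin{lemma}\label{lem:eps}
$\cV\in(0,\infty]$ and $j^{-1}\log(1/\varepsilon_j)\to\cV$. Suppose $\cE$ is the shell $\{r\le|v|\le R\}$ with $r_0<r<R$, and put $\varrho=(R-r)/(R+r)$. Then
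\[
\varrho^{\,j/2}\le\varepsilon_j\le2\varrho^{\lfloor j/2\rfloor},\qquad\text{so}\qquad \cV=\frac12\log\frac{R+r}{R-r}.
\]
The upper bound is attained, as an inequality for $\|p\|_\cE$, by a polynomial in $|v|^2$.
\end{lemma}

For a general $\cE$, the factors must be estimated in the coordinates in which $\cE$ is described. For the shell, only their span matters. Indeed, when $p$ is a polynomial in $|v|^2$, the weights \eqref{eq:wshort} do not change if $\hat F$ is rotated. Principal components then suffice, provided $\E\eta_{mt}^2$ is constant over $t$ among controls (Lemma \ref{lem:pca}). ACC also impose a constant variance.

\section{Limits of Reweighting: Lower Bounds\label{sec:lower}}

We next show that the two constructions leave little room for improvement. Call weights \emph{price based} if they sum to one and are functions of the pre-merger prices of all markets. They may also use knowledge of $F$ and $\cE$. In this section the parameter and the moment are scalar, with $g_m(\kappa)=Z_m-\kappa$, so that $\kappa^{**}-\kappa^0=\dtil$ when $a=0$. We take the constants defining the class of models to satisfy
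\begin{equation}
\bar\sigma\ge3R\bar F,\qquad\bar\delta\ge\max(2,R),\qquad r_0<R,\qquad q_0\le\frac{1}{2\operatorname{vol}\{|v|\le R\}}.\label{eq:class}
\end{equation}
The first condition is the substantive one. It says that the noise in a single period may be as large as the signal.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix $T_0$, $F$ and $\cE$, and suppose \eqref{eq:class} holds. All models below satisfy Assumptions \ref{ass:factor}--\ref{ass:overlap} and have $\E\eta_{mt}^2$ constant over $t$ among controls.
\begin{enumerate}[label=(\roman*)]
\item There is a model with $\Gamma=0$ in which every price-based weighting has
\[
\E[\dtil\mid\text{prices}]=\varepsilon_{T_0}.
\]
If $\sum_m\omega_m^2\convp0$, then $\dtil\convp\varepsilon_{T_0}$.
\item For every estimator of $\kappa^0$ based on the pre-merger prices and the $Z_m$ of all markets, there is a model satisfying Assumption \ref{ass:sampling} in which, with probability at least $3/8$, its error is at least
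\[
c\min\Bigl\{(M_TT_0)^{-1/2},\ \gamma(M_TT_0)^{-1/2}+(M_CT_0)^{-1/2}+T_0^{-1/2}\varepsilon_{T_0}\Bigr\}.
\]
\item Let $K=1$, $F_t=1$, and let $\cE$ be the shell. There is a model with $\Gamma=0$ in which every nonnegative price-based weighting has $\E[\dtil\mid\text{prices}]\ge\frac13(1-r^2/R^2)^{T_0/2}$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:lower} contains the proof. In part (ii), the first entry of the minimum is the rate of the estimator that ignores the controls. Since $\varepsilon_{T_0}\ge e^{-\cV T_0}$, the second entry matches Corollary \ref{cor:error} with $a=0$ whenever $\cV<\infty$, apart from the constant in the exponent. In particular, when $\gamma=0$, $\cV<\infty$ and $M_T=o(M_C)$, a window of order $\log M_C$ is necessary as well as sufficient for the rate $(M_CT_0)^{-1/2}$.

Part (i) pins down the exponent. Consider price-based rules with $\sum_m\omega_m^2\convp0$ as $M_T,M_C\to\infty$. The asymptotic bias of a rule in a given model is the infimum of the numbers $\beta$ with $|\dtil|\le\beta+o_p(1)$. Let $\beta^*(T_0)$ be the infimum over rules of the supremum of this bias over models satisfying Assumptions \ref{ass:factor}--\ref{ass:overlap}.

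\begin{corollary}[Exact Exponent]\label{cor:exact}
Suppose \eqref{eq:class} holds and $F$ is in general position for each $T_0>K$. Then
\[
\varepsilon_{T_0}\le\beta^*(T_0)\le C\,T_0^{2K+4}\,\varepsilon_{\lfloor(T_0-K-1)/2\rfloor}^2,\qquad\text{and hence}\qquad\lim_{T_0\to\infty}\frac1{T_0}\log\frac1{\beta^*(T_0)}=\cV .
\]
For the shell, $\varrho^{\,T_0/2}\le\beta^*(T_0)\le C\,T_0^{2K+4}\varrho^{\,T_0/2}$.
\end{corollary}

This follows by combining Theorem \ref{thm:short}, Theorem \ref{thm:lower}(i) and Lemma \ref{lem:eps}. For the shell, the exponent does not depend on the number of factors.

Part (iii) measures the cost of restricting the weights to the simplex. With $r=R/2$, the optimal bias falls by a factor of $\sqrt{1/3}\approx0.58$ per period. The worst-case bias of nonnegative weights falls by a factor no smaller than $\sqrt{3/4}\approx0.87$. For small $r/R$, the optimal exponent is about $r/R$, while that of nonnegative weights is at most about $r^2/(2R^2)$.

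\section{Conclusion}

The $T_0^{-1/2}$ bias bound for Synthetic GMM can be replaced by a faster one that is derived from the distribution of markets. Invalidity that is linear in the loadings can be balanced down to sampling error. Invalidity of any other form can be made exponentially small, provided it is confined to markets unlike the treated ones. The best exponent is determined by how small a polynomial can be on the suspect loadings relative to its size near the treated markets.

The results have limits. They concern new weights, and they do not show that the SDiD weights achieve these rates. The researcher must supply $r_0$, and for the optimal exponent also $\cE$. The exact exponent is established when the number of markets grows first; in the joint limit, our bounds agree only up to the constant in the exponent. Finally, Theorem \ref{thm:lower}(ii) covers procedures that use prices and market-level moments. Methods that exploit further structure in the period-by-period instruments may do better.

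\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Abadie, A., A. Diamond and J. Hainmueller (2010). Synthetic control methods for comparative case studies. \emph{JASA} 105, 493--505.
\item Ahn, S., Y. Lee and P. Schmidt (2013). Panel data models with multiple time-varying individual effects. \emph{Journal of Econometrics} 174, 1--14.
\item Arkhangelsky, D., S. Athey, D. Hirshberg, G. Imbens and S. Wager (2021). Synthetic difference-in-differences. \emph{American Economic Review} 111, 4088--4118.
\item Arkhangelsky, D. and D. Hirshberg (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.
\item Aryal, G., A. Chattopadhyaya and F. Ciliberto (2025). Bridging quasi-experimental and structural approaches for robust evaluation of US airline mergers. arXiv:2503.15785.
\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'IHP, Probabilit\'es et Statistiques} 48, 1148--1185.
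\item Davezies, L., X. D'Haultf{\oe}uille and L. Laage (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.
\item Delaigle, A., J. Fan and R. Carroll (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. \emph{JASA} 104, 348--359.
\item Eckles, D., N. Ignatiadis, S. Wager and H. Wu (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.
\item Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. \emph{JASA} 116, 1764--1772.
\item Ferman, B. and C. Pinto (2021). Synthetic controls with imperfect pretreatment fit. \emph{Quantitative Economics} 12, 1197--1221.
\item Gulek, A. and J. Vives-i-Bastida (2024). Synthetic IV estimation in panels. Working paper.
\item Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis} 20, 25--46.
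\item Hirshberg, D. (2021). Least squares with error in variables. arXiv:2104.08931.
\item Holtz, O. and A. Ron (2011). Zonotopal algebra. \emph{Advances in Mathematics} 227, 847--894.
\item Holtz-Eakin, D., W. Newey and H. Rosen (1988). Estimating vector autoregressions with panel data. \emph{Econometrica} 56, 1371--1395.
\item Imbens, G., N. Kallus and X. Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.
\item Kellogg, O. (1928). On bounded polynomials in several variables. \emph{Mathematische Zeitschrift} 27, 55--64.
\item Klimek, M. (1991). \emph{Pluripotential Theory}. Oxford University Press.
\item Polyanskiy, Y. and Y. Wu (2021). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
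\item Tian, K., W. Kong and G. Valiant (2017). Learning populations of parameters. \emph{NeurIPS} 30.
\item Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.
\item Yu, Y., T. Wang and R. Samworth (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102, 315--323.
\end{list}}

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}
\numberwithin{equation}{section}

\section{Proofs for Long Windows\label{app:long}}

We first control the estimated factors. We then show that $X_m$ measures the loading with an exponentially small failure probability, that the weights exist, and that they balance.

\begin{lemma}\label{lem:pca}
Under Assumptions \ref{ass:factor} and \ref{ass:overlap}, there is an orthogonal matrix $\Omega$, depending on the data only through $\cC_0$, such that $T_0^{-1}\|\hat F\Omega-F\|_F^2=O_p(M_C^{-1}+T_0^{-1})$. The term $T_0^{-1}$ can be dropped if $\E\eta_{mt}^2$ is constant over $t$ among controls.
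\end{lemma}

\begin{proof}
The covariance matrix of a control's price path is $\Sigma=F\Sigma_vF^\top+D$, where $\Sigma_v=\operatorname{Var}(v_m)$ and $D$ is diagonal with $\|D\|_F\le\bar\sigma^2\sqrt{T_0}$. Overlap gives $\Sigma_v\succeq cI_K$. Hence $F\Sigma_vF^\top$ has $K$ eigenvalues of at least $cT_0$, with eigenspace spanned by $F$, and its other eigenvalues are zero. Since $\E|Y_m-\E Y_m|^4\le CT_0^2$, the sample covariance satisfies $\E\|\hat\Sigma-\Sigma\|_F^2\le CT_0^2/M_C$.

Theorem 2 of Yu, Wang and Samworth (2015) states the following. The matrices of $K$ leading eigenvectors of symmetric matrices $\Sigma'$ and $\hat\Sigma$ differ in Frobenius norm, after a rotation, by at most $2^{3/2}\|\hat\Sigma-\Sigma'\|_F$ divided by the gap between the $K$th and $(K+1)$st eigenvalues of $\Sigma'$. Apply this with $\Sigma'=F\Sigma_vF^\top$. If $D$ is a multiple of the identity, apply it with $\Sigma'=\Sigma$ instead.
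\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
Rotating $\hat F$ rotates $X_m$, $U_m$ and $\hat b$ together and leaves the weights unchanged. We may therefore take $\Omega=I_K$. Let $\cH$ be the $\sigma$-field generated by the data in $\cC_0$ and the treated prices. The markets in $\cC_1$ are independent of $\cH$. Sums over $m$ run over $\cC_1$.

\medskip\noindent\emph{Step 1: Preliminary bounds.}\quad
Let $H_t^0$ be $H_t$ computed from $F$, so that $|H^0_t|\le\bar F/c_F$. Lemma \ref{lem:pca} gives $T_0^{-1}\sum_t|H_t-H_t^0|^2=o_p(1)$. Thus, with probability approaching one, $T_0^{-1}\sum_t|H_t|^2\le C$. For $h=1,2$,
\begin{equation}
J_h:=\frac1{T_0}\sum_{t\in\TT_h}H_tF_t^\top=I_K+o_p(1),\qquad\zeta_h:=\frac1{T_0}\sum_{t\in\TT_h}H_t\bar\eta_t=O_p\bigl((M_TT_0)^{-1/2}\bigr).\label{eq:Jzeta}
\end{equation}
The second bound holds because $\bar\eta_t$ is independent of $\hat F$, serially uncorrelated, and has variance at most $\bar\sigma^2/M_T$.

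The sequence $\bar\eta_t$ is also a martingale difference with conditional variance at most $\bar\sigma^2$ and bounded fourth moment. The differences between $\bar\eta_t^2$ and its conditional mean are therefore uncorrelated with bounded variance, and $T_0^{-1}\sum_t\bar\eta_t^2\le\bar\sigma^2+o_p(1)$. Put $s_t^2=\bar\sigma^2+(\bar FR+|\bar\eta_t|)^2$. Then $T_0^{-1}\sum_ts_t^2\le C_1$ with probability approaching one, for a constant $C_1$.

\medskip\noindent\emph{Step 2: Measuring the loadings.}\quad
Let $\E_{t-1}$ condition on $\cH$, the type of market $m$, and its noise before $t$. Then $\E_{t-1}\Ytil_{mt}=F_t^\top v_m-\bar\eta_t$ and $\E_{t-1}\Ytil_{mt}^2\le s_t^2$. For any real $y$,
\[
\bigl|H_ty-[H_ty]_\tau\bigr|=(|H_t||y|-\tau)_+\le|H_t-H_t^0|\,|y|+|H_t^0|^2y^2/\tau .
\]
It follows that
\[
\Bigl|\frac1{T_0}\sum_{t\in\TT_1}\E_{t-1}[H_t\Ytil_{mt}]_\tau-v_m\Bigr|\le\|J_1-I_K\|R+|\zeta_1|+\frac1{T_0}\sum_t|H_t-H_t^0|s_t+\frac{\bar F^2}{c_F^2\tau}\cdot\frac1{T_0}\sum_ts_t^2 .
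\]
The right side is $\cH$-measurable and does not depend on $m$. By Step 1 and the Cauchy--Schwarz inequality, its first three terms are $o_p(1)$. If $\tau\ge128\bar F^2C_1/(c_F^2r_0)$, the right side is at most $r_0/64$ on an event in $\cH$ whose probability tends to one.

Call market $m$ \emph{misread} if $|X_m-v_m|>r_0/32$. The centered summands of $X_m$ are martingale differences bounded by $2\tau$. Azuma's inequality, applied to each coordinate, shows that on the event above
\[
\Pr(m\text{ is misread}\mid\cH,\text{type})\le2Ke^{-cT_0}.
\]
By Markov's inequality,
\begin{equation}
N^{-1}\#\{m:m\text{ is misread}\}=O_p(e^{-cT_0}).\label{eq:misread}
\end{equation}

\medskip\noindent\emph{Step 3: Existence and size of the weights.}\quad
We have
\begin{equation}
U_m=J_2v_m-\zeta_2+\xi_m,\qquad\xi_m:=\frac1{T_0}\sum_{t\in\TT_2}H_t\eta_{mt}.\label{eq:U}
\end{equation}
Condition on $\cH$, the types, and the noise in $\TT_1$. The $\xi_m$ are then independent with mean zero. On the event $T_0^{-1}\sum_t|H_t|^2\le C$, their second moments are at most $C/T_0$. In particular, $N^{-1}\sum_m|U_m-v_m|=o_p(1)$.

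Let $\Psi(b)=N^{-1}\sum_m\chi_me^{b^\top X_m}U_m$ and fix $\Lambda>0$. Because $|X_m|\le r_0/2$ whenever $\chi_m=1$, the last bound and \eqref{eq:misread} give, uniformly over unit vectors $u$,
\[
u^\top\Psi(\Lambda u)=\frac1N\sum_{m\text{ not misread}}\chi_me^{\Lambda u^\top X_m}u^\top v_m+o_p(1).
\]
A term with $u^\top v_m<0$ has $u^\top X_m\le r_0/32$, so it is at least $-Re^{\Lambda r_0/32}$. A term with $|v_m|\le r_0/4$ and $u^\top v_m\ge r_0/8$ has $\chi_m=1$ and is at least $(r_0/8)e^{3\Lambda r_0/32}$. All other terms are nonnegative.

By overlap, the second kind of loading has probability at least some $\pi_0>0$ that does not depend on $u$. The uniform law of large numbers for half-spaces then gives
\[
\inf_{|u|=1}u^\top\Psi(\Lambda u)\ge\pi_0\frac{r_0}8e^{3\Lambda r_0/32}-Re^{\Lambda r_0/32}-o_p(1).
\]
Choose the constant $\Lambda$ so large that the deterministic part is positive. By Brouwer's theorem, a continuous vector field that points outward on a sphere vanishes inside it. So, with probability approaching one, $\hat b$ exists and $|\hat b|\le\Lambda$.

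On that event, $e^{\hat b^\top X_m}$ lies between $e^{-\Lambda r_0/2}$ and $e^{\Lambda r_0/2}$ whenever $\chi_m=1$. Also $N^{-1}\sum_m\chi_m\ge\pi_0-o_p(1)$. The denominator in \eqref{eq:wlong} is thus at least $cN$, which proves (i).

\medskip\noindent\emph{Step 4: Balance.}\quad
The tilt $\hat b$ depends on the $\xi_m$, so we need a bound that is uniform in $b$. Expanding the exponential over multi-indices $k$,
\[
\sup_{|b|\le\Lambda}\Bigl|\frac1N\sum_m\chi_me^{b^\top X_m}\xi_m\Bigr|\le\sum_k\frac{\Lambda^{|k|}}{k!}\Bigl|\frac1N\sum_m\chi_mX_m^k\xi_m\Bigr| .
\]
Under the conditioning of Step 3, $\chi_mX_m^k$ is fixed and bounded by $(r_0/2)^{|k|}$. The conditional expectation of the right side is therefore at most $Ce^{K\Lambda r_0/2}(NT_0)^{-1/2}$. Hence $\sum_m\hat\omega_m\xi_m=O_p((M_CT_0)^{-1/2})$. Since $\sum_m\hat\omega_mU_m=0$, equations \eqref{eq:U} and \eqref{eq:Jzeta} give
\[
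\sum_m\hat\omega_mv_m=J_2^{-1}\Bigl(\zeta_2-\sum_m\hat\omega_m\xi_m\Bigr)=O_p(\Delta),
\]
which is (ii).

\medskip\noindent\emph{Step 5: Bias.}\quad
By Assumption \ref{ass:valid},
\[
\dtil=\Gamma\sum_m\hat\omega_mv_m+\sum_{m:\,v_m\in\cE}\hat\omega_m(\delta_m-\Gamma v_m).
\]
The first term is $O_p(\gamma\Delta)$. A market with $v_m\in\cE$ and positive weight has $|v_m|>r_0$ and $|X_m|\le r_0/2$, so it is misread. By (i), \eqref{eq:misread} and $|\delta_m-\Gamma v_m|\le\bar\delta+R$, the second term is $O_p(e^{-cT_0})$. It is zero if $\cE=\emptyset$. Equation \eqref{eq:bias} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:error}]
The moments are affine in $\kappa$, so the rank condition gives $|\hat\kappa-\kappa^0|\le C|\tilde g(\kappa^0)|$ with probability approaching one. By Assumption \ref{ass:sampling}, $\tilde g(\kappa^0)-\dtil$ has conditional mean zero and conditional second moment at most $\bar C(a/M_T+\sum_m\hat\omega_m^2)/T_0$. Theorem \ref{thm:long}(i) gives $\sum_m\hat\omega_m^2\le C/M_C$, and Theorem \ref{thm:long}(iii) bounds $\dtil$.
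\end{proof}

\section{Proofs for Short Windows\label{app:short}}

\begin{proof}[Proof of Lemma \ref{lem:span}]
We show by induction on $i\le d$ that the products $\prod_{t\in S}F_t^\top v$ with $|S|=i$ span the homogeneous polynomials of degree $i$. The case $i=0$ is trivial. For $i\ge1$, the induction hypothesis writes any such polynomial as a sum of terms $(u^\top v)\prod_{t\in S}F_t^\top v$ with $|S|=i-1$. The rows $\{F_t:t\notin S\}$ span $\R^K$. Otherwise some $e\ne0$ would have $F_t^\top e\neq0$ for at most $i-1<d$ periods. So $u$ is a combination of these rows, which completes the induction.

The linear map from coefficients to polynomials of degree at most $d$ is thus onto at $F$. It depends continuously on the factor matrix, so it remains onto nearby and its Moore--Penrose inverse is continuous there.

Finally, conditioning on the past one period at a time, starting from the last period in $S$, gives
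\[
\E\Bigl[\prod_{t\in S}(F_t^\top v_m+\eta_{mt})\Bigm|\text{type}\Bigr]=\prod_{t\in S}F_t^\top v_m.
\]
The same argument bounds the conditional second moment of the product by $(\bar F^2|v_m|^2+\bar\sigma^2)^{|S|}$, which justifies the calculation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
Let $j=\lfloor d/2\rfloor-1$. The entries of $p^2xx^\top$ have degree at most $2j+2\le d$, so Lemma \ref{lem:span} applies. We drop the index $m$ inside expectations.

\medskip\noindent\emph{Step 1: Limits.}\quad
Each entry of $z_m$ and $S_m$ is a linear combination of the finitely many products $\prod_{t\in S}(F_t^\top v_m+\eta_{mt})$, with coefficients common to all markets. Because $\hat F\convp F$ and $\bar\eta\convp0$, these coefficients converge in probability to those of $\mathcal L_F$. The products have finite second moments, and $\delta_m$ is a bounded function of the type. The law of large numbers and Lemma \ref{lem:span} give
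\[
\frac1{M_C}\sum_mS_m\convp\bar S:=\E[p^2xx^\top],\qquad\frac1{M_C}\sum_mz_m\delta_m^\top\convp\E[p^2x\delta^\top],\qquad\frac1{M_C}\sum_m|z_m|^2=O_p(1).
\]

\medskip\noindent\emph{Step 2: A lower bound on $\bar S$.}\quad
Choose $v^*\in\cB$ with $|p(v^*)|=1$. Kellogg's (1928) inequality states that a polynomial of degree at most $j$ that is bounded by one on the unit ball has gradient at most $j^2$ there. Hence $|\nabla p|\le j^2/r_0$ on $\cB$.

Put $h=r_0/(4(j+1)^2)$. The ball $\cB'$ with center $v'=(1-h/r_0)v^*$ and radius $h$ lies in $\cB$, and all its points are within $2h$ of $v^*$. So $|p|\ge1/2$ on $\cB'$. For $\theta=(\theta_0,\theta_1)\in\R\times\R^K$, overlap gives
\[
\theta^\top\bar S\theta\ge\frac{q_0}4\int_{\cB'}(\theta_0+\theta_1^\top v)^2dv=\frac{q_0}4\operatorname{vol}(\cB')\Bigl\{(\theta_0+\theta_1^\top v')^2+\frac{h^2|\theta_1|^2}{K+2}\Bigr\}\ge c\,h^{K+2}|\theta|^2 .
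\]
Therefore $\|\bar S^{-1}\|\le Cd^{\,2K+4}$.

\medskip\noindent\emph{Step 3: Bias.}\quad
Steps 1 and 2 give $\sum_m\hat\omega_m^2=O_p(1/M_C)$ and
\[
\dtil\convp\delta^\infty=\E\bigl[p(v)^2\,\{e_1^\top\bar S^{-1}x(v)\}\,\delta\bigr].
\]
We have $\E[p^2\{e_1^\top\bar S^{-1}x\}x^\top]=e_1^\top\bar S^{-1}\bar S=e_1^\top$. The last $K$ entries of this identity say that $\E[p^2\{e_1^\top\bar S^{-1}x\}v]=0$. We may therefore replace $\delta$ by $\delta-\Gamma v$, which vanishes off $\cE$. This yields
\[
|\delta^\infty|\le\|p\|_\cE^2\,\|\bar S^{-1}\|\,(1+R)(\bar\delta+R).
\]
The claim about $\kappa^{**}$ follows from \eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eps}]
The minimum in \eqref{eq:eps} exists because $\|\cdot\|_\cB$ is a norm on a finite-dimensional space. The sequence $\varepsilon_j$ is nonincreasing and at most one. Taking powers of a minimizer gives $\varepsilon_{j}\le\varepsilon_i^{\lfloor j/i\rfloor}$. Hence $\liminf_jj^{-1}\log(1/\varepsilon_j)\ge i^{-1}\log(1/\varepsilon_i)$ for every $i$, and the limit equals the supremum. If $\cE$ is empty, then $\cV=\infty$. Otherwise $r_0<R$, and the polynomial $1-|v|^2/R^2$ shows that $\varepsilon_2\le1-r_0^2/R^2<1$. So $\cV>0$.

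For the shell, let $y(s)=(R^2+r^2-2s^2)/(R^2-r^2)$. This function maps $[r,R]$ onto $[-1,1]$ and exceeds one on $[0,r)$, where it is largest at zero. Also $\operatorname{arccosh}y(0)=\log(1/\varrho)$.

For the upper bound, let $\mathsf T_k$ be the Chebyshev polynomial of degree $k=\lfloor j/2\rfloor$, and set $p(v)=\mathsf T_k(y(|v|))/\mathsf T_k(y(0))$. This is a polynomial in $|v|^2$ of degree at most $j$ in $v$. It has $\|p\|_\cB=1$ and $\|p\|_\cE\le1/\cosh(k\log(1/\varrho))\le2\varrho^k$.

For the lower bound we use Bernstein's lemma (Ransford 1995, Theorem 5.5.7). It states that a univariate polynomial of degree at most $j$, bounded by one on a nonpolar compact set, is bounded by $e^{jg}$ off that set, where $g$ is the Green function of the complement with pole at infinity. For $[-R,-r]\cup[r,R]$ and $|s|<r$, we have $g(s)=\frac12\operatorname{arccosh}y(s)\le\frac12\log(1/\varrho)$. Restricting any $p$ of degree at most $j$ to lines through the origin gives $\|p\|_\cB\le\varrho^{-j/2}\|p\|_\cE$.
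\end{proof}

\section{Proofs for the Lower Bounds\label{app:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set $\lambda_t=0$ and write $\varepsilon=\varepsilon_{T_0}\le1$. Let $\mu$ be the uniform distribution on $\cB$. Unless we say otherwise, all treated loadings are zero. If $\varepsilon=0$, part (i) holds in any model with $\delta_m\equiv0$, and the first pair in part (ii) is not needed. So suppose $\varepsilon>0$.

\medskip\noindent\emph{Part (i).}\quad
For every polynomial $q$ of degree at most $T_0$, definition \eqref{eq:eps} gives
\[
\Bigl|\varepsilon\int q\,d\mu\Bigr|\le\varepsilon\|q\|_\cB\le\|q\|_\cE.
\]
So $q\mapsto\varepsilon\int q\,d\mu$ is a well-defined functional of norm at most one on a subspace of $C(\cE)$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure on $\cE$ of total variation at most one. That is, there are a probability measure $\nu$ on $\cE$ and a function $|f|\le1$ with
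\begin{equation}
\int qf\,d\nu=\varepsilon\int q\,d\mu\qquad\text{whenever }\deg q\le T_0.\label{eq:match}
\end{equation}

Let control loadings have law $Q=(\mu+\nu)/2$, which satisfies overlap by \eqref{eq:class}. Put $\bar y_t^{\,2}=R^2\bar F^2+\int(F_t^\top v)^2dQ$. In every market, given $v$, let the prices be independent over time, with $Y_t\in\{-\bar y_t,\bar y_t\}$ and mean $F_t^\top v$. The noise is bounded by $(1+\sqrt2)R\bar F\le\bar\sigma$, and among controls its variance is $R^2\bar F^2$ in every period. The probability of a price path $y$ is
\[
\ell_y(v)=\prod_{t=1}^{T_0}\frac12\Bigl(1+\frac{y_tF_t^\top v}{\bar y_t^{\,2}}\Bigr),
\]
which is a polynomial in $v$ of degree at most $T_0$.

Set $\delta(v)=(\varepsilon+f(v))\mathbf 1\{v\in\cE\}$, so that $|\delta|\le2$ and $\Gamma=0$. By \eqref{eq:match},
\[
\int\delta\,\ell_y\,dQ=\frac12\Bigl(\varepsilon\int\ell_y\,d\nu+\varepsilon\int\ell_y\,d\mu\Bigr)=\varepsilon\int\ell_y\,dQ .
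\]
Thus $\E[\delta(v_m)\mid Y_m=y]=\varepsilon$ for every price path. Given all prices, the $\delta_m$ are independent and the weights are fixed and sum to one. So $\dtil$ has conditional mean $\varepsilon$ and conditional variance at most $4\sum_m\omega_m^2$.

\medskip\noindent\emph{Part (ii).}\quad
Suppose two models have parameters $\theta$ apart and Kullback--Leibler divergence at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Any estimator then errs by at least $\theta/2$ with probability at least $3/8$ in one of them. We give three such pairs. Write $s=T_0^{-1/2}$, $n_T=M_TT_0$ and $n_C=M_CT_0$.

For the first pair, use the loadings and prices of part (i). Let $Z_m\in\{-s,s\}$ be independent of the prices given $v_m$, and put $\theta=\min\{s\varepsilon,n_T^{-1/2}/4\}$. In one model, $\kappa^0=0$ and $\E[Z_m\mid v_m]=0$. In the other, $\kappa^0=\theta$ and
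\[
\E[Z_m\mid v_m]=\theta-(\theta/\varepsilon)\,\delta(v_m).
\]
This mean equals $\theta$ on $\cB$ and $-\theta f/\varepsilon$ on $\cE$, so it lies in $[-s,s]$. Both models satisfy Assumptions \ref{ass:valid} and \ref{ass:sampling} with $\Gamma=0$. By part (i), every control has $\E[Z_m\mid Y_m]=0$ in both. Since $Z_m$ is binary, the control data have the same law in the two models. Each treated market contributes divergence at most $\theta^2/s^2$, by the chi-square bound. The total is at most $1/16$.

For the other two pairs, let the price noise be independent $\mathcal N(0,\bar\sigma^2/4)$, and let the control loadings $\varpi_m$ be uniform on the ball of radius $(r_0+R)/2$. Let $\epsilon_m\sim\mathcal N(0,s^2)$ be independent of everything else.

For the second pair, take $Z_m=\kappa^0+\epsilon_m$ with $\kappa^0\in\{0,\theta\}$. The divergence is $(n_T+n_C)\theta^2/2$, so we may take $\theta=c\min\{n_T^{-1/2},n_C^{-1/2}\}$.

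For the third pair, take $Z_m=\gamma\varpi_{m1}+\epsilon_m$. Give every treated market the loading $(\vartheta,0,\dots,0)$, where $\vartheta\in\{0,c\,n_T^{-1/2}\}$ and $c\le(R-r_0)/2$. Then $\kappa^0=\gamma\vartheta$ and $\delta_m=\gamma v_{m1}$, and Assumptions \ref{ass:valid} and \ref{ass:overlap} hold. The law of the control data does not depend on $\vartheta$. The treated data contribute divergence $c^2(4\bar\sigma^{-2}+\gamma^2)/2$, which is at most $1/8$ for small $c$. The parameters differ by $c\gamma n_T^{-1/2}$.

Because $\gamma\le1$, the largest of the three separations is at least a constant times $\min\{n_T^{-1/2},\ \gamma n_T^{-1/2}+n_C^{-1/2}+s\varepsilon\}$.

\medskip\noindent\emph{Part (iii).}\quad
Let $Q$ put mass $1/2$ on $\mu$ and mass $1/4$ on each of $\pm r$, and set $\delta=\mathbf 1\{v\in\cE\}$. Given $v$, let the $Y_t\in\{-R,R\}$ be independent with mean $v$. With $k=\sum_ty_t/R$, the probability of the path $y$ is
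\[
2^{-T_0}(1-v^2/R^2)^{T_0/2}\exp\{k\operatorname{artanh}(v/R)\}.
\]
Put $D=2^{-T_0}\exp\{|k|\operatorname{artanh}(r/R)\}$. The probability above is at most $D$ for $v\in\cB$. Its average over $v=\pm r$ is at least $\frac12(1-r^2/R^2)^{T_0/2}D$. The posterior odds of $v\in\cE$ are therefore at least $\frac12(1-r^2/R^2)^{T_0/2}$, and so
\[
\E[\delta_m\mid Y_m]\ge\tfrac13(1-r^2/R^2)^{T_0/2}
\]
for every price path. Averaging with nonnegative weights that sum to one preserves this bound.
\end{proof}

\end{document}
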